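# Sharp Size Bounds for ReLU Neural ODEs that Track Multistable Systems for All Time in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Ságodi and Park proved that a Neural ODE can follow a Morse–Smale system to within $\varepsilon$ for all time, outside a fraction $\delta$ of the initial conditions. They estimated the necessary width by a power of $1/(\varepsilon\delta)$ and left a matching lower bound open. We give matching bounds for ReLU networks in dimension $n\ge3$. The answer depends on the precision of the weights.

With weights of logarithmic bit length, the worst-case number of weights is, up to logarithmic factors,
$$\varepsilon^{-n/(r+1)}+(\varepsilon\delta)^{-(n-1)/(r+1)}.$$
This holds on small $C^r$ balls, $r\ge n-1$, around smooth Morse–Smale systems that have a saddle, no cycles, and at most one unstable direction at each equilibrium.

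With real weights, $O(\log\frac1{\varepsilon\delta})$ neurons suffice for every $C^1$ Morse–Smale system, limit cycles included. An explicit polynomial double well requires this many. Our models act in the original state space, but their vector fields are not close to the target's.

## 1 Introduction

A universal approximation theorem raises a quantitative question: how large must the model be? Ságodi and Park [1] established universality of Neural ODEs for multistable systems over the horizon $[0,\infty)$. Their criterion allows a trajectory error $\varepsilon$ and an exceptional set of initial conditions of measure $\delta$.

Their experiments indicate that a vector field error of order $\varepsilon\delta$ is enough. Combining this with a fitted approximation rate $W^{-p}$ at width $W$, they arrive at $W\sim(\varepsilon\delta)^{-1/p}$ and leave a matching lower bound open.

For $C^r$ fields in dimension $n$, uniform accuracy $\varepsilon\delta$ costs about $(\varepsilon\delta)^{-n/r}$ bits [5]. Even with unlimited precision, it costs at least of order $(\varepsilon\delta)^{-n/(2r)}$ ReLU weights in the worst case [6]. Tracking trajectories is cheaper, for three reasons.

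- **Integration.** Trajectories integrate the field, which gains one derivative.
- **Localization.** Accuracy $\varepsilon\delta$ is needed only along the separatrix, which has dimension $n-1$.
- **Computation.** The flow can decode information that a single evaluation of the network cannot.

### 1.1 Main Results (Informal)

Throughout this summary $n\ge3$, and targets point strictly inward at the boundary of a bounded domain.

> **Theorem Bits** (see Theorem 2). Take a smooth Morse–Smale system without cycles whose equilibria are sinks and at least one saddle, each saddle having one unstable direction. On a small $C^r$ ball around it, with $r\ge n-1$, every model class needs of order $\varepsilon^{-n/(r+1)}+(\varepsilon\delta)^{-(n-1)/(r+1)}$ bits. ReLU Neural ODEs attain this up to logarithmic factors.

> **Theorem Neurons** (see Theorem 3). Every $C^1$ Morse–Smale system is $\varepsilon$-$\delta$ close to a ReLU Neural ODE with real weights, depth $L$ and width $W$, whenever $L,W\ge C$ and $L\log W\ge C\log\frac1{\varepsilon\delta}$. The constant $C$ depends on the target.

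> **Theorem Converse** (see Theorem 5). For an explicit polynomial bistable system, every $\varepsilon$-$\delta$ close ReLU Neural ODE satisfies $L\log(W+1)\ge c\log\frac1{\varepsilon\delta}$.

### 1.2 Contributions

1. We split the finite-precision cost into a **volume term** and a **separatrix term**, and prove that both are sharp.
2. We determine the **depth–width trade-off** for real weights, up to a constant factor in $L\log W$.
3. We build a **playback field** that makes most initial conditions follow prescribed, eventually periodic paths with exact periods (Proposition 6). Both upper bounds rest on it.

**Scope.** The lower bounds hold for $n\ge2$, while the upper bounds need $n\ge3$. Theorem 3 also covers closed normally hyperbolic manifolds of equilibria or isochronous cycles. For smooth activations, we obtain the logarithmic upper bound when the attractors consist of equilibria.

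### 1.3 Related Work

The closest work is [1], whose criterion we adopt. Earlier all-time guarantees assume incremental stability [2]. Recent quantitative results use explicitly time-dependent fields, for long-time tracking [3] or for routing cells of initial conditions [4].

Quantized networks attain metric entropy rates for functions, and a discontinuity along a hypersurface produces an exponent governed by $n-1$ [7]. Smoothness $r+1$ also appears in statistical lower bounds for ODEs [8]. These results concern functions or vector fields, and have no reliability parameter $\delta$.

Our construction borrows three ideas: digit extraction by networks [9], reading a table from one real weight through a periodic function [10], and carrying discrete states along tubes of a three-dimensional flow [11, 12]. Fixed-size universal dynamical systems are known when hidden coordinates and a readout are allowed [13, 14, 15]. Here there are no hidden coordinates, and the entire state must be accurate at every instant. The lower bound for real weights starts from the count of linear pieces used in [6, 16].

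## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^n$ be a bounded open set with smooth boundary, and let $\mu$ be normalized Lebesgue measure on it. A **target** is a $C^1$ field $f$ defined near $\overline{\mathcal X}$ that points strictly inward on $\partial\mathcal X$. Its flow is $\varphi_t$. It is **Morse–Smale** if its non-wandering set consists of finitely many hyperbolic equilibria and periodic orbits, with transverse stable and unstable manifolds.

A **ReLU Neural ODE** is a system $\dot x=g(x)$, where $g:\mathbb R^n\to\mathbb R^n$ is a feedforward ReLU network. Its depth is the number of hidden layers, and its width is the largest size of a hidden layer. Biases count as weights. The bit length of a rational weight is that of its numerator and denominator together.

## 3 Approximation Metric

**Definition 1** (following [1]). A point $x\in\mathcal X$ is **tracked** by a flow $\hat\varphi$ if $\sup_{t\ge0}|\varphi_t(x)-\hat\varphi_t(x)|<\varepsilon$. The flows are **$\varepsilon$-$\delta$ close** if the untracked points have measure less than $\delta$.

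Unlike [1], we allow Lipschitz models and do not require the model to keep $\mathcal X$ invariant.

Constants $c,C>0$ may change from line to line and never depend on $\varepsilon$ or $\delta$. Both tolerances are assumed smaller than such a constant. We write
$$\Lambda=\log\frac1{\varepsilon\delta}.$$
The notation $\tilde O$ hides powers of $\Lambda$. A quantity is **polynomial** if it is at most $e^{C\Lambda}$.

## 4 Main Results

### 4.1 Target Classes

**Definition 2.** A Morse–Smale target is **simple** if it has no periodic orbits, each equilibrium has at most one unstable direction, and at least one equilibrium is a saddle.

**Definition 3.** A target is **exponentially settling** if there are disjoint compact invariant sets $A_0,\dots,A_{J-1}$ and times $T_j>0$ such that:

1. $\varphi_{T_j}$ is the identity on $A_j$.
2. For every $T\ge0$ and every $x$ outside a set of measure at most $Ce^{-cT}$, some $y\in\bigcup_jA_j$ satisfies $\sup_{t\ge T}|\varphi_t(x)-\varphi_t(y)|\le Ce^{-cT}$.

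**Lemma 1.** *Suppose the non-wandering set of a target is a finite disjoint union of compact connected normally hyperbolic manifolds without boundary. Suppose each consists of equilibria, or of periodic orbits with a common period. Then the target is exponentially settling, with the attracting manifolds as the $A_j$. In particular, this holds for every Morse–Smale target.*

The proof is in Appendix C.

### 4.2 Optimal Size at Finite Precision

**Theorem 2.** *Let $n\ge3$ and let $r\ge n-1$ be an integer. Let $f_0$ be a smooth simple target, and let $\mathcal B$ be a sufficiently small $C^r$ ball around it. Put*
$$H=\varepsilon^{-n/(r+1)}+(\varepsilon\delta)^{-(n-1)/(r+1)}.$$

*(i) A family of flows containing an $\varepsilon$-$\delta$ close model of every $f\in\mathcal B$ has at least $2^{cH}$ members. In particular, ReLU networks with $O(\Lambda)$-bit weights need at least $cH/\Lambda$ nonzero weights for some $f\in\mathcal B$.*

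*(ii) Every $f\in\mathcal B$ is $\varepsilon$-$\delta$ close to a ReLU Neural ODE with $\tilde O(H)$ nonzero weights, each rational with $O(\Lambda)$ bits.*

*Proof sketch* (full proof in Appendix B). For (i), conjugate $f_0$ by bumps of width $h$ and height about $h^{r+1}$. Height $\varepsilon$ is detectable in the bulk, and height $\varepsilon\delta$ is detectable on the separatrix.

For (ii), tabulate the maps between dyadically spaced cross-sections, with accuracy about $\varepsilon d$ at distance $d$ from the separatrix. A circuit reconstructs trajectories from these tables, and the playback field follows its output. ∎

**Remark (Interpretation).** The volume term dominates when $\delta\ge\varepsilon^{1/(n-1)}$, so reliability up to that level costs nothing in the exponent. For $n=3$, $r=2$ and $\delta=\varepsilon$, the cost is about $\varepsilon^{-4/3}$. Fitting the field to accuracy $\varepsilon\delta$ would cost $\varepsilon^{-3}$.

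### 4.3 Logarithmic Size with Real Weights

**Theorem 3.** *Let $n\ge3$ and let $f$ be exponentially settling. There is $C=C(f,\mathcal X)$ such that, whenever*
$$L,W\ge C\qquad\text{and}\qquad L\log W\ge C\Lambda,$$
*some ReLU Neural ODE of depth at most $L$ and width at most $W$ is $\varepsilon$-$\delta$ close to $f$. In particular, $O(\Lambda)$ neurons and weights suffice.*

*Proof sketch* (full proof in Appendix C). Polynomially many eventually periodic paths represent most trajectories. The network identifies the current cell of a fine grid and rotates two coordinates at a rate that depends on the cell. The resulting angle exposes one digit of a real weight, and that digit determines the next jump. The duration of each round of jumps is controlled exactly, which prevents phase drift. ∎

**Corollary 4.** *If the sets $A_j$ consist of equilibria, Theorem 3 also holds for tanh, sigmoid, softplus and GELU networks.*

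### 4.4 A Matching Lower Bound

For $n\ge2$, write $x=(x_1,y)$ with $y\in\mathbb R^{n-1}$. Set $w(y)=\sum_j(y_j^2+y_j^4)$ and $u=x_1-w(y)$. The **bent double well** is the polynomial system
$$\dot u=u-u^3,\qquad \dot y=-y,\qquad \mathcal X=\{u^2+|y|^2<4\}.\tag{1}$$
On $\partial\mathcal X$ we have $u\dot u+y\cdot\dot y=2u^2-u^4-4<0$. Thus (1) is a simple target with two sinks and one saddle.

**Theorem 5.** *Suppose a ReLU Neural ODE with arbitrary real weights, depth $L$, width $W$ and $U$ neurons is $\varepsilon$-$\delta$ close to (1). Then $L\log(W+1)\ge c\Lambda$ and $U\ge c\Lambda$.*

*Proof sketch* (full proof in Appendix D). No nonzero affine field is tangent to the separatrix $\{u=0\}$. A network with few pieces therefore carries a definite volume across it, which bounds $\delta$ from below. It also fails to preserve a first integral of (1), which bounds $\varepsilon$ from below. ∎

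**Remark (Width at fixed depth).** For (1) with $n\ge3$ and fixed $L\ge C$, the least width satisfies
$$(\varepsilon\delta)^{-c/L}-1\le W\le C(\varepsilon\delta)^{-C/L}.$$
So the width is bounded on both sides by powers of $1/(\varepsilon\delta)$, with exponents inversely proportional to the depth.

## 5 Discussion

**Summary.** At finite precision, the cost of tracking a simple target is set by the dimensions of its state space and its separatrix. With real weights, that cost moves into the digits of a few numbers, and the neuron count becomes logarithmic. A power-law lower bound on the neuron count must therefore restrict the depth, the weights, or the relation between the two fields.

**Limitations.**

*Mechanism.* Our models reproduce trajectories through fine internal structure. Near a stable equilibrium they circulate inside a tiny cell. We do not determine the optimal size of models that must also be $C^1$-close to the target, and we make no claim about training.

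*Remaining cases.* We do not prove the upper bounds in the plane, or Theorem 2(ii) for equilibria with several unstable directions. Theorem 5 is specific to piecewise linear activations.

## Appendix

**Results used without proof.** Besides Grönwall's inequality and the local theory of hyperbolic equilibria, we use five facts.

- **(F1)** A continuous piecewise affine function on $\mathbb R^n$ with finitely many pieces is a finite maximum of minima of its affine pieces [17]. It is therefore a ReLU network.
- **(F2)** For $m\ge8$, there are at least $2^{m/8}$ words in $\{0,1\}^m$ at pairwise Hamming distance at least $m/8$ [18].
- **(F3)** Let $A$ be a compact normally hyperbolic manifold without boundary [19]. If $A$ attracts, each nearby orbit approaches an orbit in $A$ at a uniform exponential rate. Otherwise its local stable manifold is $C^1$ of positive codimension. Points that stay near $A$ for time $t$ then lie within $Ce^{-ct}$ of that manifold.
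- **(F4)** A ReLU network of width $W$ and depth $L$ is a locally uniform limit of networks of width $3W$ and depth $2L$, for each activation in Corollary 4 [20, Theorem 1].
- **(F5)** If a polynomial $P$ has degree at most $k$ and coefficient norm at least $c$, then $\{|P|\le\lambda\}$ has measure at most $C\lambda^{1/k}$ in any fixed ball [21].

## A The Playback Field

After a rational similarity, assume $\overline{\mathcal X}\subset(0,1)^n$. Divide $[0,1]^n$ into **cubes** of side $1/N$, indexed by $m\in\{0,\dots,N-1\}^n$.

**Definition 4.** A **program** has nodes $\lambda\in\{0,\dots,P_0-1\}$. Each node has a cube $\operatorname{pos}(\lambda)$ and a successor $\operatorname{next}(\lambda)$. Each cube $m$ has a node $\operatorname{start}(m)$ whose position is $m$. The **class** of a node is $\lambda\bmod J$, and $\operatorname{next}$ preserves classes.

**Proposition 6.** *Let $n\ge3$ and $J\ge1$. There are constants $C,\kappa,T_*>0$, depending only on $n$ and $J$, with the following property. Fix a program, $\tau>0$, and durations $\tau_0,\dots,\tau_{J-1}\in[(1-\kappa)\tau,\tau]$. Then there is a ReLU field under which all but a fraction $\delta$ of each cube $m$ moves as follows.*

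*Let $\lambda_l=\operatorname{next}^l(\operatorname{start}(m))$, and let $j$ be its class. The orbit stays in cube $m$ until some time $t_0\le C\tau/\delta$. For every $l\ge0$, during $[t_0+l\tau_j,\,t_0+(l+1)\tau_j]$ it stays in the smallest box containing $\operatorname{pos}(\lambda_l)$ and $\operatorname{pos}(\lambda_{l+1})$.*

*The field can be chosen to meet either size bound below.*

*(a) It has depth at most $L$ and width at most $W$, for any $L,W\ge C$ with $L\log W\ge C\log(NP_0/\delta)$.*

*(b) Suppose $J=1$, $\tau_0=\tau$, and $N,P_0,T_*/\tau$ are polynomial powers of two. Suppose Boolean circuits of size $S\ge1$ and depth $\tilde O(1)$ compute $\operatorname{pos}$, $\operatorname{next}$ and $\operatorname{start}$. Then it has $\tilde O(S)$ nonzero weights, each rational with $O(\Lambda)$ bits.*

*Proof.* **Step 1: Cells and jumps.** Choose a multiple $P$ of $J$ with $2P_0/\delta\le P\le CP_0/\delta$, and a power of two in case (b). Divide each cube into $P^n$ **cells**. Let $R=\lceil C_0/\delta\rceil$ with $C_0$ large. We work in the coordinates
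$$z=NPR\,x=Rk+\xi,\qquad k\in\mathbb Z^n,\quad \xi\in[0,R)^n.$$

For a cell $k$, put $\lambda=k_n\bmod P$. Let $\lambda'=\operatorname{next}(\lambda)$ if $\lambda<P_0$, and $\lambda'=\operatorname{start}(\lfloor k/P\rfloor)$ otherwise. Define
$$\Psi(k)=P\operatorname{pos}(\lambda')+\lambda'e_n,\qquad d_i(k)=\Psi(k)_i-k_i.$$

The successive updates $k\leftarrow k+d_i(k)e_i$, for $i=1,\dots,n$, lead from $k$ to $\Psi(k)$. Indeed, the first $n-1$ updates preserve $k_n$, and when $\lambda\ge P_0$ they also preserve $\lfloor k/P\rfloor$. Hence they preserve $\lambda'$. We now build a flow that performs these updates.

**Step 2: A fixed track.** Read coordinate indices modulo $n$. For station $i\in\{1,\dots,n\}$, use the offsets $\xi_j-10i$. Call them $p,s,q$ for $j=i,i+1,i+2$, respectively. The station is the slab
$$S_i=\{0\le s\le5,\ \ |\xi_j-10i|\le2\text{ for }j\notin\{i,i+1\}\},$$
which is unbounded in $p$. The **intake** is $O=[b,\infty)^n$, where $b=10n+10$. Since $n\ge3$, any two stations constrain a common coordinate. So the stations are disjoint from each other and from $O$. Set $G=e_{i+1}$ on $S_i$ and $G=-e_1$ on $O$.

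Inside $(1,b+3)^n$, choose disjoint axis-parallel polygonal arcs with rational vertices:

- from the point of $S_i$ with $s=5$ to the point of $S_{i+1}$ with $s=0$, all other offsets being zero;
- from $(b,b+2,\dots,b+2)$ to the point of $S_1$ with $s=0$, $p=1$ and all other offsets zero.

The arcs meet the stations and the intake only at their endpoints, where they have direction $G$. They exist because the complement of these sets in the cube is connected and $n\ge3$.

On a thin tube around each straight part, let $G$ be its unit direction. Near a corner $\xi_*$ turning from $v$ to $v'$, set
$$G=v+\theta\big((v+v')\cdot(\xi-\xi_*)\big)(v'-v).$$
Here $\theta$ rises linearly from $0$ to $1$ on a short rational interval centred at zero, and is constant on either side. Since $(v+v')\cdot G=1$, a complete passage has the same effect as an instantaneous turn on the hyperplane $(v+v')\cdot(\xi-\xi_*)=0$. Thus the exit point and travel time of a tube are affine in the entry point, and the start of the arc goes to its end.

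We next make the travel time constant. On the first straight part, let $\sigma$ and $y$ be longitudinal and transverse coordinates, and let $\ell(y)$ be the linear part of the travel time. Replace the unit speed there by
$$1-\tfrac12\theta(\sigma-\sigma_1-\ell(y))+\tfrac12\theta(\sigma-\sigma_2),\qquad \sigma_1<\sigma_2.$$
For short ramps and a thin tube, the ramps are disjoint. The change leaves the paths intact and adds a constant minus $\ell(y)$ to the travel time.

Extend $G$ piecewise affinely to $[0,b+4]^n$ using a rational triangulation. Extend it to $\mathbb R^n$ by clamping each coordinate to that interval. By (F1), $G$ is a rational ReLU network depending only on $n$. Let $T_*$ be the time taken to pass through all stations and the $n$ tubes between them.

**Step 3: Zones.** Divide each station into five zones, with the following additional velocities. Put $M=2RNP$.

| Range of $s$ | Additional velocity |
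|---|---|
| $[0,1]$ | Linear contraction at rate $K$ of $p$ to $1$, and of the other offsets except $s$ to $0$ |
| $[1,2]$ | In station 1 only, $\omega_j\in[0,1]$ in direction $s$, where $j=k_n\bmod J$ |
| $[2,3]$ | Case (a): $(\dot p,\dot q)=\Omega_i(k)(-q,p)$. Case (b): $\dot q=(Rd_i(k)-1)/M$ |
| $[3,4]$ | $\dot p=Mq$ |
| $[4,5]$ | Linear contraction at rate $K$ of all offsets except $s$ to $0$ |

The intake is one further zone. It contracts $\xi_2,\dots,\xi_n$ to $b+2$ at rate $K$.

For a zone $Z$, let $v_Z$ be its additional velocity, and let $\beta_Z(\xi)$ be the distance from $\xi$ to the complement of $Z$. This is the positive part of a minimum of affine functions. Write $\operatorname{clip}(a,t)=\max(-t,\min(a,t))$, applied componentwise. Our field is
$$G(\xi)+\sum_Z\operatorname{clip}\big(v_Z,\,B\beta_Z(\xi)\big).\tag{2}$$

In case (a), choose $\alpha_i(k)\in[0,2\pi)$ with
$$\cos\alpha_i(k)+M\sin\alpha_i(k)=Rd_i(k).$$
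For any integer $D\ge2$, Step 5 provides rates $\Omega_i(k)$ within $2\pi/D$ of $\alpha_i(k)$ modulo $2\pi$. It also computes $k_j$ and $\xi_j$ from $z_j$ alone, exactly whenever $\xi_j\le R-1$.

**Step 4: Following an orbit.** Let an orbit enter a station with offsets at most $5/4$ in absolute value. Let $V$ bound the additional velocities for offsets at most $3/2$, and also in the intake of a cell. In a station zone, clipping then occurs only within $V/B$ of its ends.

If $B\ge4V$, the first zone brings the orbit within $Ce^{-K/2}$ of its contraction target. Starting exactly at that target, with the exact angle and no clipping, the third and fourth zones produce $p=Rd_i(k)$. The unclipped flow in the third zone is an isometry, and $q$ is constant in the fourth. The actual error in $p$ is therefore at most
$$CM\big(D^{-1}+e^{-K/2}+V^2/B\big),$$
without the term $D^{-1}$ in case (b).

Choose $D$, then $K$, then $B$ so that this error is less than $1/4$. The constrained offsets remain below $3/2$ throughout. The orbit arrives in the same station of cell $k+d_i(k)e_i$. For large $K$, the fifth zone feeds it into the next tube, which delivers it within $1/4$ of the end of the arc. In case (b), $K$ and $B$ can be polynomial integers.

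During the jump, $z_i$ crosses places where $k_i$ and $\xi_i$ are computed incorrectly. This has no effect on (2). Neither the fourth zone nor its velocity depends on those values, and all other zones have $\beta_Z=0$ there.

A round through all stations thus takes the orbit from cell $k$ to cell $\Psi(k)$. Its duration is exactly
$$T_*-1+\int_0^1\frac{ds}{1+\min(\omega_j,Bs,B(1-s))}.$$
This is continuous in $\omega_j$ and equals $T_*$ at $0$. For $B\ge4$, it is at most $T_*-\frac14$ at $1$. Put $\kappa=1/(4T_*)$, choose $\omega_j$ to give duration $T_*\tau_j/\tau$, and multiply the field by $T_*/\tau$.

Finally, consider initial points with $\xi\in[b+1,R-1]^n$ and $k_n\bmod P\ge P_0$. The excluded fraction is at most $n(b+2)/R+P_0/P\le\delta$. Such a point leaves the intake within $CRe^{-K/2}$ of the start of its arc. For large $K$ it reaches station 1, and completes its first round within time $C\tau/\delta$. It has then reached node $\operatorname{start}(m)$ without leaving cube $m$. Induction on the rounds gives the stated motion.

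**Step 5: Network size.** Choose a multiple $Q\ge2$ of $J$ and an integer $E$ with $Q^E\ge NP$. The leading base-$Q$ digit of $k_j$ is
$$\sum_{a=1}^{Q-1}\min\big(1,(z_j-aRQ^{E-1}+1)_+\big)$$
whenever $\xi_j\le R-1$. Differences of successive summands give the indicators of the digit's values. Subtracting the digit's contribution and repeating computes all digits and $\xi$, with width $O(Q)$ and depth $O(E)$. The last digit of $k_n$ gives the class.

In case (a), concatenate the digits of $k_1,\dots,k_n$ into an integer $\nu(k)=\sum_{l<nE}\nu_lQ^l$. Set
$$w_i=\sum_k\Big\lfloor\frac{D\alpha_i(k)}{2\pi}\Big\rfloor D^{-\nu(k)-1},\qquad \Omega_i(k)=2\pi w_iD^{\nu(k)}.$$
The base-$D$ expansion of $w_i$ shows that $\Omega_i(k)$ has the required value modulo $2\pi$.

To multiply a bounded signal $y$ by $D^{\nu(k)}$, extract the digits a second time. At digit $l$, apply
$$y\longmapsto\sum_{a=0}^{Q-1}\operatorname{clip}\big(D^{aQ^l}y,\,B'\,\mathbf 1[\nu_l=a]\big),$$
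with $B'$ sufficiently large. Only $2n$ signals are needed. So (2) has width $O(Q)$ and depth $O(E)$, and taking $Q\asymp W$ and $E\asymp L$ proves (a).

In case (b), take $Q=2$. Circuits of size $\tilde O(S)$ and depth $\tilde O(1)$ compute each $d_i(k)$ from the bits of $k$. A Boolean gate needs a constant number of ReLUs, and carrying signals across layers costs a factor $\tilde O(1)$. All remaining weights are rationals with polynomial numerators and denominators. ∎

## B Proof of Theorem 2

**Lemma 7.** *Let a $C^2$ field have a hyperbolic saddle with a single unstable eigenvalue $\lambda>0$. Take adapted linear coordinates $(x_1,v)$, write the local stable manifold as $x_1=w(v)$, and put $u=x_1-w(v)$. Orbits leave a sufficiently small box $\{|u|,|v|\le u_1\}$ only through $|u|=u_1$. While they remain inside,*
$$|u(\varphi_tx)|\asymp e^{\lambda t}|u(x)|,\qquad \|D\varphi_t\|\le Ce^{\lambda t},\qquad \partial_1(\varphi_t)_1\ge\tfrac12e^{\lambda t}.$$

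*Proof.* Write the linearization as $\operatorname{diag}(\lambda,A)$. Since $\dot v=Av+O(u_1^2)$, the field points inward on $|v|=u_1$.

Hyperbolicity gives $|x(s)|\le Cu_1(e^{-cs}+e^{-c(t-s)})$ for a segment in the box during $[0,t]$. Hence $\int_0^t|x(s)|\,ds\le Cu_1$. The first estimate follows from $\dot u=u(\lambda+O(|x|))$. Variation of constants and Grönwall's inequality give
$$e^{-\lambda t}D\varphi_t=\operatorname{diag}\big(1,e^{(A-\lambda)t}\big)+O(u_1),$$
which proves the other two. ∎

### B.1 Lower Bound

Call two targets **separated** if their trajectories get at least $2\varepsilon$ apart on a set of initial conditions of measure at least $2\delta$. No model is $\varepsilon$-$\delta$ close to both. We construct two families of pairwise separated targets.

Here $\varphi$ is the flow of $f_0$. In each dimension, let $0\le\psi\le1$ be a smooth bump supported inside the unit cube and equal to $1$ on its middle half, the **plateau**. Put $a=c_1h^{r+1}$, with $c_1$ small. The maps $\Phi_\sigma$ below are within $Cc_1$ of the identity in $C^{r+1}$. Conjugating $f_0$ by them therefore gives members of $\mathcal B$.

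**Step 1: Volume term.** Choose a flow box with coordinates $(s,y)\in[0,2]\times[0,1]^{n-1}$, in which $f_0$ is a positive constant multiple of $\partial_s$. Let $\Phi_\sigma$ shift $s$ by
$$a\sum_k\sigma_k\,\psi\big((s,y)/h-k\big),\qquad\sigma_k\in\{0,1\},$$
where the grid cubes lie in $1\le s\le2$. Use the flows $\Phi_\sigma\varphi_t\Phi_\sigma^{-1}$. A point $x$ of the box with $s<1$ has trajectory $\Phi_\sigma(\varphi_tx)$.

Two words from (F2) differ in at least one eighth of the columns parallel to $\partial_s$. If $y$ lies over the plateau of such a column, the trajectories get $ca$ apart. These initial points have measure at least $c\ge2\delta$. Taking $a=C\varepsilon$ gives $2^{c\varepsilon^{-n/(r+1)}}$ separated targets.

**Step 2: Separatrix term.** In the box of Lemma 7, let $0\le\chi\le1$ be a fixed cutoff equal to $1$ near the saddle. Put
$$\Phi_\sigma(x)=x+a\chi(x)\sum_k\sigma_k\psi(v/h-k)\,e_1,$$
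with $\asymp h^{-(n-1)}$ grid cubes in a fixed small neighbourhood of $v=0$. This time use the flows $\Phi_\sigma^{-1}\varphi_t\Phi_\sigma$.

Set $d=C_1\delta$ and $a=C_2\varepsilon d\le d$. Suppose $\sigma_k\ne\sigma'_k$, that $v$ lies in the $k$th plateau, and that $0<u(x)<d$. Then $\Phi_\sigma x$ and $\Phi_{\sigma'}x$ are the points $x$ and $x+ae_1$.

By Lemma 7, the segment between them stays in the box until $e^{\lambda t}=c/d$. Its endpoints are then at least $ca/(2d)$ apart. Each inverse conjugacy moves points by at most $a$. The two trajectories thus get at least $ca/(2d)-2a\ge2\varepsilon$ apart, if $C_2$ is large.

For words from (F2), this occurs on a set of measure at least $cd\ge2\delta$, if $C_1$ is large. We obtain $2^{c(\varepsilon\delta)^{-(n-1)/(r+1)}}$ separated targets.

The larger family has at least $2^{cH}$ members. A network with $S\le H$ nonzero weights of $O(\Lambda)$ bits can be described in $O(S\Lambda)$ bits. This proves (i), using only $n\ge2$ and $r\ge1$. ∎

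### B.2 Upper Bound

Fix $f\in\mathcal B$. Our constants depend only on derivative bounds, hyperbolicity rates and bounded transit times. They are uniform when $\mathcal B$ is small.

**Step 1: Propagation of errors.** Let $\Sigma$ be the union of the stable manifolds of the saddles. We take it in a slightly larger inward-pointing domain, so that the estimates below hold on a neighbourhood of $\overline{\mathcal X}$.

Transversality forbids an orbit from one saddle to another or to itself. Every nonconstant backward orbit in $\Sigma$ therefore leaves the domain, and $\Sigma$ is a compact $C^r$ hypersurface with boundary. Put $\rho(x)=\operatorname{dist}(x,\Sigma)$. For all $t\ge0$,
$$\rho(\varphi_tx)\ge c\rho(x),\qquad \|D\varphi_t(x)\|\le C\,\frac{\rho(\varphi_tx)}{\rho(x)}.\tag{3}$$

To see this, split an orbit into at most one passage near a saddle, a final part near a sink, and at most two parts of bounded duration. Near the saddle, $\rho\asymp|u|$ and Lemma 7 gives (3). Near the sink, $\rho\asymp1$ and $D\varphi_t$ is bounded. On the other parts, invariance of $\Sigma$ keeps $\rho$ within a bounded factor. Multiplying these estimates proves (3).

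The same decomposition shows that points with $\rho\ge c\delta$ stay within $c\varepsilon$ of a sink after time $T=C\Lambda$.

Let $d_\rho$ be the path metric with length element $|dx|/\rho(x)$. By (3), every $\varphi_t$ is $C$-Lipschitz for $d_\rho$. Moreover, $\log\rho$ is $1$-Lipschitz for $d_\rho$, and $|x-x'|\le Cd_\rho(x,x')$.

**Step 2: Charts.** Delete balls of radius $c\varepsilon\delta$ around the equilibria. At distance $\sigma$ from the nearest equilibrium, $|f|\asymp\sigma$. Take a cube of side $c\sigma$ nearly aligned with $f$, and rescale it to unit size. The rescaled field has bounded $C^r$ norm and is almost parallel to the first axis. Its first component is bounded below.

The middle thirds of $O(\Lambda)$ such charts cover the remaining region, since each dyadic range of $\sigma$ needs only $O(1)$. An orbit starting in a middle third reaches the far face in time $\asymp1$.

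In chart coordinates $(s,y)$, let $Y(s,s',y)$ record the change in $y$ and the elapsed time between sections $s$ and $s'$. The quotient $Y/(s'-s)$ is an average of a $C^r$ function along solutions. It therefore has bounded $C^r$ norm.

**Step 3: Tables.** Put $\eta=c\varepsilon/\Lambda^2$. For each dyadic **level** $d\in[\delta/2,1]$, let $\alpha=\eta d$ and choose a dyadic $h$ with $h^{r+1}\asymp\alpha$. Store Taylor polynomials of degree $r-1$ for two kinds of steps.

- **Short steps.** Approximate $Y/(s'-s)$ on a grid of spacing $h$, with $s$ and $s'$ in the same grid interval.
- **Dyadic steps.** For each dyadic interval $[s,s']$ of length $\ell\ge h$, approximate $Y(s,s',\cdot)$ on a grid of spacing $h_\ell\asymp(\alpha/\ell)^{1/r}$.

Both give $Y$ to accuracy $O(\alpha)$ with $O(\Lambda)$-bit coefficients. At level $1$, keep all entries. At other levels, keep only grid cells within $Cd$ of $\Sigma$ in chart coordinates.

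There are $O(h^{-(n-1)}+dh^{-n})$ short-step entries. Since $\Sigma$ is invariant, it meets each section uniformly transversally, in dimension $n-2$. The number of dyadic entries of length $\ell$ is thus at most a constant times
$$\ell^{-1}\Big[(\ell/\alpha)^{(n-2)/r}+d\,(\ell/\alpha)^{(n-1)/r}\Big].$$
Because $r\ge n-1$, this is largest at $\ell=h$. There it has order
$$h^{-(n-1)}+dh^{-n}\le C\Big[(\eta\delta)^{-(n-1)/(r+1)}+\eta^{-n/(r+1)}\Big].$$
Summing over lengths, levels and charts gives $\tilde O(H)$ entries.

**Step 4: Decoding.** Any interval $[s,s']$ splits into at most two short steps and $O(\Lambda)$ dyadic steps. Exact transition maps within a chart are uniformly Lipschitz. A crossing computed at level $d$ therefore has error $O(\Lambda\eta d)$ in chart coordinates.

The decoder tries all levels and uses the smallest $d$ for which every required entry is present. All entries are present if the initial chart distance to $\Sigma$ is at most $d$, because the computed orbit then stays within $Cd$ of $\Sigma$. In the original coordinates, a crossing from $z$ has position error
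$$O\big(\Lambda\eta\max(\rho(z),\delta)\big)$$
and time error $O(\Lambda\eta)$.

Start at $x$ with $\rho(x)\ge c\delta$. There are $O(\Lambda)$ crossings up to time $2T$. While the computed points satisfy $\rho\ge c'\delta$, each crossing has $d_\rho$-error $O(\Lambda\eta)$. Propagating each error by the exact flow bounds their total by $O(\Lambda^2\eta)<1$.

By (3) and the Lipschitz property of $\log\rho$, the next computed point also satisfies $\rho\ge c'\delta$, for a suitable fixed $c'$. This closes the induction and keeps the decoder out of the deleted balls at saddles. If it enters the ball at a sink, it outputs that sink thereafter. Bisection on $s'$ in the last chart locates any requested time.

The decoder thus computes $\varphi_t(x)$ within $O(\Lambda^2\eta)$, using $\tilde O(1)$ arithmetic operations and table lookups. A lookup compares its key with all stored keys in parallel. The whole decoder is a Boolean circuit of size $\tilde O(H)$ and depth $\tilde O(1)$.

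**Step 5: Playback.** Take $1/N$ and $\tau$ comparable to small multiples of $\varepsilon\delta$, with $N$ and $T_*/\tau$ powers of two. Use nodes $(m,l)$ with $0\le l\le l_*$, where $l_*+1$ is the least power of two with $l_*\tau\ge T$. Set
$$\operatorname{start}(m)=(m,0),\qquad \operatorname{next}(m,l)=(m,\min(l+1,l_*)).$$
Let $\operatorname{pos}(m,0)=m$. For $l\ge1$, use the cube containing the decoded position of the centre of $m$ at time $\min(l\tau,2T)$. If decoding fails, use $m$.

The set $\{\rho<c\delta\}$ has measure less than $\delta/2$. Every other point is within $C/(N\delta)$ of its cube's centre in $d_\rho$. Their target trajectories therefore remain within $C/(N\delta)$ forever.

Apply Proposition 6(b) with $c\delta$ in place of $\delta$. Outside a set of measure less than $\delta$, the error is at most
$$C\big(\Lambda^2\eta+1/(N\delta)+\tau/\delta+c\varepsilon\big),$$
where the last term covers the time after $T$. The small constants can be chosen to make this less than $\varepsilon$. ∎

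## C Proof of Theorem 3

*Proof of Lemma 1.* Choose small disjoint open neighbourhoods of the manifolds, such that one unit of time cannot lead from one neighbourhood to another. Their complement in $\overline{\mathcal X}$ is compact and wandering. Cover it by finitely many open sets $V$ with $\varphi_t(V)\cap V=\emptyset$ for all large $t$. It follows that every orbit lies outside the neighbourhoods at no more than $b$ integer times, for a fixed $b$.

If an orbit is in an attracting neighbourhood at an integer time at most $T/2$, (F3) gives the estimate in Definition 3. Otherwise, consider the disjoint intervals
$$(\theta^{i+1}T/2,\ \theta^iT/2],\qquad i=0,\dots,b,$$
with $\theta\in(0,1)$ fixed. At all integer times in one of them, the orbit lies in a single non-attracting neighbourhood.

Backward flow for time $t$ expands volume by at most $e^{Ct}$. By (F3), the initial points associated with interval $i$ have measure at most
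$$C\exp\big(C\theta^{i+1}T-c(1-\theta)\theta^iT\big).$$
For small $\theta$, each of these finitely many bounds decays exponentially in $T$. ∎

*Proof of Theorem 3.* **Step 1: Representative paths.** Let $\eta=c\varepsilon$. Choose $T=C\Lambda$ so that Definition 3 gives error at most $\eta$ outside a set of measure less than $\delta/2$. Call the remaining points good. By Grönwall's inequality, a polynomial $N$ ensures that orbits starting in the same cube stay within $\eta$ until time $T+\max_jT_j$.

Let $x,x'$ be good points in one cube, with associated points $y,y'$. The orbits of $y$ and $y'$ are within $3\eta$ on $[T,T+\max_jT_j]$. Since the $A_j$ are disjoint and compact, both lie in the same $A_j$. Periodicity extends the bound to all later times. Hence
$$\sup_{t\ge0}|\varphi_t(x)-\varphi_t(x')|\le5\eta.$$

In each cube $m$ containing a good point, choose one, $x_m$, with associated point $y_m\in A_j$. Let $\gamma_m(t)$ equal $\varphi_t(x_m)$ for $t<T$, and $\varphi_t(y_m)$ for $t\ge T$.

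**Step 2: The program.** Put $\tau=c\varepsilon\delta$ and $\tau_j=T_j/\lceil T_j/\tau\rceil$. Then $\tau_j\in[(1-\kappa)\tau,\tau]$. The sequence $\gamma_m(l\tau_j)$ is eventually periodic. Represent its cubes by a chain of nodes of class $j$ ending in a loop.

Give every other cube one stationary node, and make unused labels their own successors. We need $P_0\le CN^n(T+1)/\tau$ labels, a polynomial number.

**Step 3: Playback.** Apply Proposition 6(a) with $c\delta$ in place of $\delta$. Its size condition becomes $L\log W\ge C\Lambda$. Outside a set of measure less than $\delta$, the trajectory error is at most $C(\eta+1/N+\tau/\delta)<\varepsilon$. ∎

*Proof of Corollary 4.* Each chain can now end in one stationary node. The model's relevant motion consists of finitely many compact families of finite orbit segments. These are the passages from the intakes, and the rounds starting in small closed discs at the entrances of station 1. For large $K$, each family ends transversally in the interior of the next disc.

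By Grönwall's inequality, every sufficiently uniformly close field has the same sequence of passages, with arbitrarily small changes in their paths and durations. Timing errors matter for at most $P_0$ rounds, after which the orbit stays at its stationary node. Fact (F4) supplies such a field with the required activation and size. ∎

## D Proof of Theorem 5

**Step 1: Linear pieces.** Each layer divides an existing linear piece into at most $(W+1)^n$ convex pieces. Each final piece is defined by at most $WL$ inequalities. Counting activation patterns instead gives at most $2^U$ pieces, with at most $U$ inequalities each. The numbers of pieces and of bounding hyperplanes are therefore both at most
$$Y=\min\{(W+1)^{(n+1)L},\,4^U\}.$$

On each piece, write $g=\kappa a$, where $\kappa\ge0$ and $a$ is an affine field of coefficient norm one. Let $\psi$ be the flow of $a$. When $\kappa>0$, its orbit segments inside the piece are also orbit segments of $g$. When $\kappa=0$, points of the piece do not move, so none with $0<|u|<1/2$ is tracked.

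**Step 2: No affine field is tangent to the separatrix.** Write
$$a=(\alpha+\beta x_1+b\cdot y,\ \ e+Ay+x_1d).$$
On $\{u=0\}$, the function $a\cdot\nabla u$ is the polynomial
$$F_a(y)=\alpha+\beta w+b\cdot y-\nabla w\cdot(e+Ay+wd),$$
of degree at most $7$.

Suppose $F_a=0$. Degree $7$ gives $d=0$. Degree $4$ then gives $A=\frac\beta4I$, and degree $3$ gives $e=0$. Degree $2$ gives $\beta=\beta/2$, so $\beta=0$. Finally $b=0$ and $\alpha=0$. Thus $a\mapsto F_a$ is injective, and $F_a$ has coefficient norm at least $c$ for normalized $a$.

**Step 3: The bound in $\delta$.** The signed distance to a hyperplane restricts on $\{u=0\}$ to a polynomial in $y$ of degree at most $4$. Its coefficient norm is at least $c$, because $1,y_1,\dots,y_{n-1},w$ are linearly independent.

Apply (F5) to these polynomials and to all the $F_a$, with $\lambda=cY^{-7}$. Their sublevel sets do not cover $\{|y|<1\}$. Hence some point $p\in\{u=0\}$ with $|y|<1$ is at distance at least $\lambda$ from every bounding hyperplane, and its piece satisfies $|a\cdot\nabla u(p)|\ge\lambda$.

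For $t=c\lambda$, Taylor's formula shows that $u(\psi_{-t}p)$ and $u(\psi_tp)$ have opposite signs and magnitude at least $c\lambda^2$. So a ball $B$ of radius $c\lambda^2$ around $\psi_{-t}p$ and its image $\psi_{2t}B$ lie in different target basins. The connecting segments remain in the piece.

If $\kappa=0$, no point of $B$ is tracked. If $\kappa>0$, the points $x\in B$ and $\psi_{2t}x$ lie on one model orbit, while their target orbits converge to sinks at distance $2$. They cannot both be tracked. Since $\psi_{2t}$ changes volume by a bounded factor,
$$\delta\ge c\lambda^{2n}\ge cY^{-14n}.\tag{4}$$

**Step 4: The bound in $\varepsilon$.** On $\{|u|<1\}$, system (1) has the first integral $I=y_1u/\sqrt{1-u^2}$. We have
$$a\cdot\nabla I=(1-u^2)^{-3/2}P_a,\qquad P_a=(a\cdot\nabla y_1)\,u(1-u^2)+y_1\,a\cdot\nabla u.$$
The polynomial $P_a$ has degree at most $13$ and restricts to $y_1F_a$ on $\{u=0\}$. Its coefficient norm is therefore at least $c$.

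Let $\mathcal X_0=\{0<|u|<1/2,\ |y|<1\}$. Consider a tracked point $x\in\mathcal X_0$ at distance at least $C\sqrt\varepsilon$ from all bounding hyperplanes. Its piece has $\kappa>0$, so $x'=\psi_{\sqrt\varepsilon}(x)$ lies on its forward model orbit.

Thus $x'$ is within $\varepsilon$ of the target orbit of $x$, and $|I(x')-I(x)|\le C\varepsilon$. Taylor's formula gives $|P_a(x)|\le C\sqrt\varepsilon$. By (F5), the tracked points of $\mathcal X_0$ have measure at most
$$CY\big(\varepsilon^{1/2}+\varepsilon^{1/26}\big).$$
For small $\delta$, they fill at least half of $\mathcal X_0$. Therefore
$$Y\ge c\,\varepsilon^{-1/26}.\tag{5}$$

Together, (4) and (5) give $\log Y\ge c\Lambda$ for small $\varepsilon$ and $\delta$. Both claims follow from the definition of $Y$. ∎
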